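# A Short Proof that the Empirical Score Is a Good Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen and Li (2024) showed that a score-based generative model can have an accurate score and still return blurred copies of its training data. Their main theorem bounds the sample complexity of the empirical optimal score for bounded and for Gaussian targets, and its proof uses ten lemmas. We give a short, self-contained proof that splits on a single event. For Gaussian targets, the error on this event is controlled by a relative entropy whose rate of decay is the score error itself, so Grönwall's inequality closes the estimate. We recover the stated bound for bounded targets in every dimension, and for Gaussian targets when $d\le4$. For $d=3,4$ the time horizon must stay bounded away from zero. For $d\ge5$ we show that the stated Gaussian bound is false, and our proof gives the correct exponent.

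## 1. Introduction

A score-based generative model (SGM) adds noise to data and then removes it, guided by an estimate of the score of the noisy distribution (Song et al., 2021). Convergence theory judges this estimate by its $L^2$ error (Chen et al., 2023). Li, Chen and Li (2024), henceforth LCL, showed that this criterion cannot detect memorization. Given enough data, the exact minimizer of the training loss has small $L^2$ error (their Theorem 3.1). Yet the sampler it drives is essentially a kernel density estimate, or KDE (their Theorem 4.3).

Nearly all of the work lies in the first theorem. The minimizer is a ratio of two sample averages, and its denominator can be very small. The proof therefore comes down to one question:

*How much error can a small denominator cause?*

### 1.1 A one-event argument

Let $W$ be the ratio of the smoothed empirical density to the smoothed true density, at a random test point. When $W\ge1/2$, the denominator costs a factor of four and only the variance of a sample mean remains. The event $W<1/2$ has probability $O(1/N)$. For a bounded target the score error is bounded, so this already proves the theorem.

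For a Gaussian target the error is unbounded, but Jensen's inequality bounds its square in terms of $\log(1/W)$. The mean of $\log(1/W)$ is a Kullback–Leibler divergence. Along the diffusion, that divergence decreases at a rate equal to the mean squared score error. We obtain a linear differential inequality and integrate it.

### 1.2 Contributions

- Theorem 3.1 gives LCL's sample complexity theorem with explicit constants. Its entire proof is in Section 3 and uses none of their lemmas. Their Gaussian moment calculations are replaced by one linear change of variables.
- Proposition 3.3 shows that every departure from their statement is forced. In particular, their Gaussian rate $\delta^{-(d+4)/2}$ must become $\delta^{-d}$ when $d\ge5$, unless a logarithmic factor in $N$ is allowed. The proof of Theorem 3.1 does not use this proposition.

Section 4 includes the memorization theorem for completeness. The argument there is LCL's, with a corrected parameter.

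**Notations.** The target distribution on $\mathbb R^d$ is $p_*$. The samples $y_1,\dots,y_N$ are i.i.d. from $p_*$, and their empirical distribution is $\mathsf p_*$. We write $\mathsf p_*^\gamma=\mathsf p_**\mathcal N(0,\gamma^2I)$ for the KDE, $\pi^d=\mathcal N(0,I)$, and $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$. The time horizon is $T$ and the early stopping time is $\delta$.

### 1.3 Literature review

Three lines of work bear on the proof.

**Importance sampling.** Xu et al. (2023) treat the empirical score as a self-normalized importance sampling estimator. For bounded test functions, Agapiou et al. (2017, Theorem 2.1) bound the error of such estimators by the second moment of the weights. Goldfeld et al. (2020, Corollary 1) bound that moment for Gaussian smoothing of a bounded distribution. Our Steps 1 and 2 reprove and combine these two ideas, and we claim no novelty for either. The bound of Agapiou et al. for unbounded test functions needs higher moments of the weights, which we avoid.

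**Kernel score estimators.** Wibisono et al. (2024) and Zhang et al. (2024) obtain nearly optimal rates over subgaussian classes. They regularize or truncate the estimator, and their bounds carry logarithmic factors. Chen and Wu (2026) compare unregularized score error with Hellinger distance by polynomial approximation, again with logarithmic factors. LCL's theorem concerns the unmodified estimator at the exact rate $1/N$.

**Scores and entropy.** Our Jensen step is a variant of the bound of Jiang and Zhang (2009) on the score of a Gaussian mixture by the logarithm of its density. The relative de Bruijn identity in Step 5 is classical; see Verdú (2010). Shen et al. (2026, Theorem F.1) prove a $1/N$ rate for the same divergence that we use, through a density lower bound that requires bounded support. We have not seen the Grönwall argument of Steps 4 and 5 used for this problem before.

## 2. Score-based Generative Models

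### 2.1 The forward process

The Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ has transition density
$$
p_t(x|y)=\mathcal N(x;\mu y,\sigma^2I),\qquad \mu=\mu(t)=e^{-t},\qquad \sigma^2=\sigma(t)^2=1-e^{-2t}.
$$
Note that $\mu/\sigma^2=1/(2\sinh t)$ and $\mu^2/\sigma^2\le1/(2t)$. Started from $p_*$ and from $\mathsf p_*$, the process has densities
$$
p_t(x)=\int p_t(x|y)\,p_*(dy),\qquad \mathsf p_t(x)=\frac1N\sum_{i=1}^Np_t(x|y_i).
$$
Both solve the Fokker–Planck equation
$$
\partial_tp=\nabla\cdot\big(p\,(x+\nabla\log p)\big).\tag{1}
$$

### 2.2 True and empirical scores

Put $u(t,x|y)=\nabla_x\log p_t(x|y)=(\mu y-x)/\sigma^2$. The true score and the *empirical optimal score* are
$$
u=\nabla\log p_t=\frac{\int u(t,x|y)\,p_t(x|y)\,p_*(dy)}{p_t(x)},\qquad
s^N=\nabla\log\mathsf p_t=\frac{\sum_iu(t,x|y_i)\,p_t(x|y_i)}{\sum_ip_t(x|y_i)}.\tag{2}
$$
At each $(t,x)$, the weighted mean $s^N$ minimizes $\sum_ip_t(x|y_i)\|s-u(t,x|y_i)\|^2$ over $s$. It therefore minimizes the empirical score matching loss.

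### 2.3 The error and the bounds stated by LCL

The score error is the random variable
$$
\mathcal E=\frac1{T-\delta}\int_\delta^T\!\!\int\|s^N(t,x)-u(t,x)\|^2\,p_t(x)\,dx\,dt .
$$
LCL's Theorem 3.1 states that $\mathbb P(\mathcal E\le\varepsilon^2)\ge1-\tau$ whenever $N\ge V/(\tau\varepsilon^2)$, with
$$
V=\frac{O(d)}{(2\delta)^{(d+4)/2}}\quad\text{(Case 1)},\qquad V=\exp\Big(\frac{O(d)}\delta\Big)\quad\text{(Case 2)}.\tag{3}
$$
In Case 1, $p_*$ is an isotropic Gaussian with second moment $O(d)$. In Case 2, it is supported in a ball of radius $R$ with $R^2=O(d)$.

## 3. A good score estimate: the short proof

**Theorem 3.1 (Sample complexity of the empirical optimal score).** *Let $0<\delta<T<\infty$ and $\varepsilon,\tau>0$. Then $\mathbb E\,\mathcal E\le V/N$, and hence*
$$
\mathbb P(\mathcal E\le\varepsilon^2)\ge1-\tau\qquad\text{whenever}\qquad N\ge\frac V{\tau\varepsilon^2},\tag{4}
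$$
*with the following values of $V$.*

- *Case 1: for $p_*=\mathcal N(\mu_*,\sigma_*^2I)$ with $\sigma_*>0$,*
$$
V=\frac{28\,d\,\sigma_*^2\,\delta}{T\sinh^2\delta}\,K_\delta^{D-1},\qquad\text{where}\quad K_t=1+\frac{\sigma_*^2}{e^{2t}-1},\quad D=\max\{d,\tfrac32\}.
$$
- *Case 2: for $p_*$ supported in a ball of radius $R$,*
$$
V=\exp\Big(\frac{2R^2+3R}\delta\Big).
$$

**Remark 3.2.** We compare these values with (3).

(a) *Bounded targets.* When $R^2=O(d)$, Case 2 gives (3) for all $d$, $\delta$ and $T$.

(b) *Gaussian targets, $d\le4$.* LCL's moment assumption gives $\sigma_*^2=O(1)$. Since $K_\delta\le1+\sigma_*^2/(2\delta)$, we have $V\le C\,(\delta/T)\,\delta^{-D-1}e^{-\delta}$. For $d=1,2$ we have $D+1=(d+4)/2$, so (3) holds uniformly in $T$. For $d=3,4$ we get $V\le CT^{-1}\delta^{-(d+4)/2}$. This is (3) for each fixed $T$, and uniformly for $T\ge1$, the range of the sampling theorem to which LCL apply it.

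(c) *Gaussian targets, $d\ge5$.* For fixed $T$ and small $\delta$, our $V$ has order $\delta^{-d}$. Proposition 3.3 shows that this order is optimal, so (3) is false here.

**Proof of Theorem 3.1.** Fix $t>0$ and draw $x\sim p_t$ independently of the samples. Expectations are over both. Put $r=s^N(t,x)-u(t,x)$ and $F(t)=\mathbb E\|r\|^2$. We will show that
$$
F(t)\le\frac{28\,d\,\sigma_*^2}{N\sinh^2t}\,K_t^{D-1}\quad\text{(Case 1)},\qquad
F(t)\le\frac1N\,e^{(2R^2+3R)/t}\quad\text{(Case 2)}.\tag{5}
$$
The second bound decreases in $t$. The first is $t^{-2}$ times a decreasing function, and $t^{-2}$ has average $1/(\delta T)$ on $[\delta,T]$. So (5) gives $\mathbb E\,\mathcal E\le V/N$. As in LCL, Markov's inequality then gives (4).

*Step 1: split on the denominator.* Define
$$
w_i=\frac{p_t(x|y_i)}{p_t(x)},\qquad \xi_i=u(t,x|y_i)-u(t,x),\qquad W=\frac1N\sum_iw_i,\qquad \rho=\mathbb E\,w_1^2 .
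$$
Given $x$, weighting by $w_i$ turns the law of $y_i$ into the posterior $p_t(x|y)\,p_*(dy)/p_t(x)$. Let $m(x)$ be the posterior mean. By (2),
$$
\xi_i=\frac{y_i-m(x)}{2\sinh t},\qquad \mathbb E[w_i\,|\,x]=1,\qquad \mathbb E[w_i\xi_i\,|\,x]=0,\qquad r=\sum_i\frac{w_i}{NW}\,\xi_i .
$$
In particular, $r$ is a convex combination of the $\xi_i$.

Let $B=\{W<1/2\}$. This event is contained in $B'=\{w_2+\dots+w_N<N/2\}$, which does not involve $y_1$. The pairs $(w_i,\xi_i)$ are i.i.d. given $x$, so
$$
\mathbb E[\|r\|^2;B^c]\le4\,\mathbb E\Big\|\frac1N\sum_iw_i\xi_i\Big\|^2=\frac4N\,\mathbb E\big[w_1^2\|\xi_1\|^2\big],\tag{6}
$$
$$
\mathbb P(B')\le\frac4{N^2}\,\mathbb E\Big(N-\sum_{i\ge2}w_i\Big)^2=\frac{4\,[1+(N-1)(\rho-1)]}{N^2}\le\frac{4\rho}N.\tag{7}
$$

*Step 2: bounded targets.* Both $y_i$ and $m(x)$ lie in the ball, so $\|\xi_i\|\le R/t$ and $\|r\|\le R/t$. Then (6) and (7) give $F(t)\le8R^2\rho/(Nt^2)$. By Jensen's inequality, $1/p_t(x)\le\mathbb E_{y_2}[1/p_t(x|y_2)]$. Completing the square,
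$$
\rho\le\mathbb E\int\frac{p_t(x|y_1)^2}{p_t(x|y_2)}\,dx=\mathbb E\,e^{\mu^2\|y_1-y_2\|^2/\sigma^2}\le e^{2R^2/t}.
$$
Since $8R^2/t^2\le(3R/t)^2\le e^{3R/t}$, Case 2 is proved.

*Step 3: Gaussian moments.* Translating $y_i$ by $-\mu_*$ and $x$ by $-\mu(t)\mu_*$, we may assume $\mu_*=0$. Write $K=K_t$ and
$$
\beta=\frac{\sigma_*^2}{4K\sinh^2t},\qquad\text{so that}\qquad \frac{dK}{dt}=-2\beta K.
$$
The posterior is $\mathcal N(ax,K^{-1}\sigma_*^2I)$, where $a\mu=1-1/K$. Under it, $\xi_1\sim\mathcal N(0,\beta I)$. Moreover, with $y=y_1$,
$$
w_1^2\,p_t(x)\,p_*(y)=\mathcal N(x-\mu y;\,0,\sigma^2I)\;\mathcal N(y-ax;\,0,K^{-1}\sigma_*^2I).
$$
The map $(x,y)\mapsto(x-\mu y,\,y-ax)$ has determinant $(1-a\mu)^d=K^{-d}$. Changing variables gives
$$
\rho=K^d,\qquad \mathbb E\big[w_1^2\|\xi_1\|^2\big]=d\beta K^d.\tag{8}
$$

*Step 4: the error on $B$ is bounded by an entropy.* Let $g_i=3^{-d/2}\,w_i\,e^{\|\xi_i\|^2/(3\beta)}$ and $G=\frac1N\sum_ig_i$. A standard Gaussian vector $Z$ has $\mathbb E\,e^{\|Z\|^2/3}=3^{d/2}$, so $\mathbb E[g_i\,|\,x]=1$. By symmetry and conditional independence,
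$$
\mathbb E[G;B]=\mathbb E[g_1;B]\le\mathbb E[g_1;B']=\mathbb P(B').
$$
Jensen's inequality for the convex combination $r$ gives $e^{\|r\|^2/(3\beta)}\le3^{d/2}G/W$. Taking logarithms and using $\log G\le G-1$,
$$
\frac{\|r\|^2}{3\beta}\le d+G+(W-1-\log W).
$$
The term in parentheses is nonnegative. Since $W=\mathsf p_t(x)/p_t(x)$ and $\mathbb EW=1$, its mean is
$$
H(t):=\mathbb E[-\log W]=\mathbb E\,\mathrm{KL}(p_t\,\|\,\mathsf p_t).
$$
Hence $\mathbb E[\|r\|^2;B]\le3\beta\,[(d+1)\,\mathbb P(B')+H]$. Add (6), and use (7), (8) and $4d+12(d+1)\le28d$:
$$
F\le3\beta H+\frac{28d}N\,\beta K^d.\tag{9}
$$

*Step 5: Grönwall's inequality.* By (1) and integration by parts,
$$
\frac d{dt}\int p_t\log\frac{p_t}{\mathsf p_t}
=-\int p_t\,(x+u)\cdot(u-s^N)+\int p_t\,(x+s^N)\cdot(u-s^N)
=-\int p_t\,\|u-s^N\|^2 .
$$
Averaging over the samples gives $H'=-F$. These operations are justified because $p_t$ and $p_*$ are Gaussian, while $\log\mathsf p_t$ and its derivatives are bounded by polynomials in $\|x\|$ and $\max_i\|y_i\|$, locally uniformly in $t>0$. By convexity,
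$$
0\le H\le\mathbb E[-\log w_1]=d(K-1)-\tfrac d2\log K\longrightarrow0\qquad(t\to\infty).
$$
Now (9) reads $-(K^{-3/2}H)'\le\frac{28d}N\beta K^{d-3/2}$. Integrate over $[t,\infty)$, using $\beta\,dt=-dK/(2K)$:
$$
H\le\frac{28d}N\cdot\frac{K^d-K^{3/2}}{2d-3}\le\frac{28d}N\,K^D.
$$
Substituting in (9) gives $F\le112\,d\,\beta K^D/N$, which is (5) in Case 1. ∎

The next result accounts for the differences between Theorem 3.1 and (3). Its proof is in Appendix A.

**Proposition 3.3 (The Gaussian exponent).** *Consider Case 1.*

*(i) If (4) holds for some $V>0$, with $\tau=1/13$ and all $\varepsilon>0$, then*
$$
V\ge\frac{K_\delta^d-K_T^d}{52\,(T-\delta)}.
$$

*(ii) For $d\ge3$ there is a constant $C=C(d,\sigma_*)$ such that*
$$
\mathbb E\,\mathcal E\le\frac{C\,e^{-\delta}\,(1+\log N)^{d/2}}{N\,\delta^{(d+3)/2}}.
$$

For fixed $T$, the lower bound in (i) has order $\delta^{-d}$ as $\delta\to0$. This contradicts (3) for every $d\ge5$, even for $p_*=\pi^d$ and even if $O(d)$ is replaced by an arbitrary function of $d$. For $T=2\delta$ the lower bound has order $\delta^{-d-1}$, so (3) cannot hold uniformly over small $T$ when $d=3,4$.

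The discrepancy comes from the identity
$$
p_t(x|y)^2=(4\pi\sigma^2)^{-d/2}\,\mathcal N(x;\mu y,\tfrac12\sigma^2I).
$$
The Gaussian estimates in LCL's Appendix C absorb this time-dependent prefactor into a constant.

By (ii), the failure occurs only at very high accuracy or confidence when $\delta$ is small. The stated sample size suffices up to a factor $C(1+\log N)^{d/2}$. It suffices without that factor if $d,\sigma_*,\varepsilon,\tau$ are fixed and $\delta$ is small enough.

## 4. A memorizing SGM: comparison with the KDE

The sampler driven by the empirical optimal score is
$$
d\widehat X_t=\big(\widehat X_t+2s^N(T-t,\widehat X_t)\big)\,dt+\sqrt2\,dB_t,\qquad \widehat X_0\sim\pi^d.\tag{10}
$$
Let $\widehat{\mathsf q}_t$ be its law. Since $s^N$ is the exact score of $\mathsf p_t$, this equation reverses the diffusion of the training set. The resulting memorization was also observed by Gu et al. (2023) and Yi et al. (2023).

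**Theorem 4.1 (The sampler is close to a KDE; after LCL).** *Suppose $\|y_i\|\le R$ for all $i$, $0\le\delta<T$ and $e^{-2T}\le1/2$. With $\gamma=\sigma(\delta)$,*
$$
\mathrm{TV}(\widehat{\mathsf q}_{T-\delta},\mathsf p_*^\gamma)\le\tfrac12e^{-T}\sqrt{R^2+d/2}+R\sqrt{\delta/8}.\tag{11}
$$

- ***With early stopping:*** *if $R\le d$, $T=\log(d/\varepsilon)$ and $\delta=\varepsilon^2/R^2$, the distance is at most $\varepsilon$.*
- ***Without early stopping:*** *$\widehat{\mathsf q}_T\to\mathsf p_*$ in total variation as $T\to\infty$.*

LCL's choice $\delta=\varepsilon^2/d$ is thus valid when $\|y_i\|^2\le d$. Under their printed hypothesis $\|y_i\|\le d$, it should read $\delta=\varepsilon^2/d^2$. Appendix B gives the proof and a counterexample to the printed pairing.

## 5. Discussion and Conclusion

The accuracy of the empirical score follows from a variance computation and control of one exceptional event. Bounded support controls that event directly. For a Gaussian target the diffusion controls it, because the entropy that bounds the error is dissipated at a rate equal to that error.

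The corrections above leave LCL's conclusion intact. With enough data the empirical optimal score is accurate in $L^2$, and its sampler still reproduces the training set up to Gaussian blur.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32, 2017.

Anderson, B. D. O. Reverse-time diffusion equation models. *Stochastic Processes and their Applications* 12, 1982.

Chen, J. and Wu, Y. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score. *ICLR*, 2023.

Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory* 66, 2020.

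Gu, X., Du, C., Pang, T., Li, C., Lin, M., and Wang, Y. On memorization in diffusion models. arXiv:2310.02664, 2023.

Haussmann, U. G. and Pardoux, E. Time reversal of diffusions. *Annals of Probability* 14, 1986.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37, 2009.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, S., Chen, S., and Li, Q. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.

Shen, Z., Hsieh, Y.-P., and He, N. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56, 2010.

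Wibisono, A., Wu, Y., and Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.

Xu, Y., Tong, S., and Jaakkola, T. Stable target field for reduced variance score estimation in diffusion models. *ICLR*, 2023.

Yi, M., Sun, J., and Li, Z. On the generalization of diffusion model. arXiv:2305.14712, 2023.

Zhang, K., Yin, C. H., Liang, F., and Liu, J. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. arXiv:2402.15602, 2024.

## Appendix A. The Gaussian exponent

We keep the notation of Section 3, with $\mu_*=0$.

**Proof of Proposition 3.3(i).** Let $\nu=p_t(x)\,dx\,dt/(T-\delta)$ on $[\delta,T]\times\mathbb R^d$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu;\mathbb R^d)$. As functions of $(t,x)$, the $w_i\xi_i$ are i.i.d. centered elements of this space. By (8), their second moment is
$$
\Sigma=\frac d{T-\delta}\int_\delta^T\beta K^d\,dt=\frac{K_\delta^d-K_T^d}{2(T-\delta)}.
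$$

We use the central limit theorem in a separable Hilbert space (Ledoux and Talagrand, 1991, Chapter 10). It states that normalized sums of i.i.d. centered, square-integrable vectors converge in law to the centered Gaussian with the same covariance. Thus $S_N=N^{-1/2}\sum_iw_i\xi_i$ converges in law to a Gaussian $S$ with $\mathbb E\|S\|_\nu^2=\Sigma$. Diagonalizing the covariance gives $\mathbb E\|S\|_\nu^4\le3\Sigma^2$. The Paley–Zygmund inequality then yields
$$
\mathbb P\big(\|S\|_\nu^2>\Sigma/2\big)\ge\tfrac1{12}.
$$

Next we remove the denominator. Let $h_N=(1-1/W)_+\in[0,1]$. Since $1/W\ge1-h_N$,
$$
\sqrt{N\mathcal E}=\|S_N/W\|_\nu\ge\|S_N\|_\nu-\|h_NS_N\|_\nu .
$$
Fix $(t,x)$ and take expectations over the samples only. The law of large numbers gives $h_N\to0$ almost surely. Also $w_1\xi_1$ is a bounded function of $y_1$, so $\sup_N\mathbb E\|S_N(t,x)\|^4<\infty$. By Cauchy–Schwarz, $\mathbb E\|h_NS_N(t,x)\|^2\to0$. This quantity is at most $\mathbb E_{y_1}[w_1^2\|\xi_1\|^2]$, which is $\nu$-integrable. Dominated convergence gives $\mathbb E\|h_NS_N\|_\nu^2\to0$.

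By Slutsky's lemma and the portmanteau theorem,
$$
\liminf_{N\to\infty}\mathbb P(N\mathcal E>\Sigma/2)\ge\tfrac1{12}.
$$
On the other hand, (4) with $\tau=1/13$ and $\varepsilon^2=13V/N$ gives $\mathbb P(N\mathcal E>13V)\le1/13$ for every $N$. Therefore $13V>\Sigma/2$. ∎

**Proof of Proposition 3.3(ii).** We add a standard spatial cutoff to the exceptional event. Let $L=4\log N+2d$ and $A=\{\|x\|^2\le LK\sigma^2\}$. Since $x\sim\mathcal N(0,K\sigma^2I)$, we have $\mathbb P(A^c)\le2^{d/2}e^{-L/4}\le1/N$.

In the product formula of Step 3, bound the first factor by $(2\pi\sigma^2)^{-d/2}$ and integrate over $x\in A$. This gives
$$
\mathbb E[w_1^2;A]\le C_d\,(LK)^{d/2},\qquad \mathbb E[w_1^2\|\xi_1\|^2;A]\le C_d\,\beta\,(LK)^{d/2}.
$$
Estimates (6) and (7) hold conditionally on $x$, so we may integrate them over $A$ alone. Since $A$ depends only on $x$, Step 4 applies with $B\cup A^c$ and $B'\cup A^c$ in place of $B$ and $B'$. With $q=(d+1)/2\ge2$, and using $K\ge1$, it gives
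$$
F\le3\beta H+\frac{C_d'L^{d/2}}N\,\beta K^q .
$$
Step 5, with exponent $q$ in place of $d$, yields $F\le4C_d'L^{d/2}\beta K^q/N$. Finally, $\beta K^q\le C(d,\sigma_*)\,t^{-q-1}e^{-t}$, and this bound decreases in $t$. ∎

## Appendix B. Memorization

**Proof of Theorem 4.1.** The drift in (10) is Lipschitz in space, uniformly on compact subintervals of $[0,T)$. We use the time-reversal theorem (Anderson, 1982; Haussmann and Pardoux, 1986): started from $\mathsf p_T$, the solution of (10) has the law of $(X_{T-t})_{0\le t<T}$, where $X$ is the forward process started from $\mathsf p_*$.

In particular, this solution has an almost sure limit at time $T$. So does the solution started from $\pi^d$, because $\pi^d\ll\mathsf p_T$. This limit defines $\widehat{\mathsf q}_T$. For all $0\le\delta<T$, data processing gives
$$
\mathrm{TV}(\widehat{\mathsf q}_{T-\delta},\mathsf p_\delta)\le\mathrm{TV}(\pi^d,\mathsf p_T).
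$$

Put $z=e^{-2T}\le1/2$, so that $-z-\log(1-z)\le z/2$. Convexity of KL and the formula for the divergence between two Gaussians give
$$
\mathrm{KL}(\mathsf p_T\|\pi^d)\le\tfrac12\big[zR^2+d\,(-z-\log(1-z))\big]\le\tfrac z2\,(R^2+d/2).
$$
In the same way, for $\delta>0$,
$$
\mathrm{KL}(\mathsf p_\delta\|\mathsf p_*^\gamma)\le\frac{(1-\mu(\delta))^2R^2}{2\sigma(\delta)^2}=\frac{R^2}2\tanh\frac\delta2\le\frac{R^2\delta}4 .
$$
For $\delta=0$ these two measures coincide. Pinsker's inequality and the triangle inequality prove (11).

With the early stopping parameters, (11) is at most $(\sqrt{3/8}+\sqrt{1/8})\,\varepsilon<\varepsilon$. Taking $\delta=0$ and $T\to\infty$ gives the last assertion. ∎

**The printed parameters.** Take $N=1$, $\|y_1\|=d$, $\varepsilon=1/2$, $T=\log(d/\varepsilon)$ and $\delta=\varepsilon^2/d$. Then $\mathsf p_\delta$ and $\mathsf p_*^\gamma$ are Gaussians with the same covariance, whose means are $d\sqrt{\tanh(1/(8d))}$ standard deviations apart. Their total variation distance therefore tends to $1$ as $d\to\infty$. The proof above gives $\mathrm{TV}(\widehat{\mathsf q}_{T-\delta},\mathsf p_\delta)<0.31$. Hence $\mathrm{TV}(\widehat{\mathsf q}_{T-\delta},\mathsf p_*^\gamma)>\varepsilon$ for large $d$.
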